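# Sharp Thresholds for Incentivized Exploration with Private External Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakarov, Cohen and Srebro (2026) gave a two-action instance in which privately informed agents defeat all incentive-compatible advice, while general messages achieve sublinear regret against every undominated behavior. We turn this example into a characterization. It covers any number of actions, arbitrary ties and several priors, and it gives optimal regret $\Theta(1/q)$ when agents miss the history with probability $q$. For a single tie-free prior, we also treat arbitrary noisy signals of the history whose distributions overlap by $q_t$ in round $t$. Exploration is then guaranteed exactly when $\sum_t q_t/\ln(e/q_t)=\infty$. Finally, we extend the separation to stochastic rewards.

## 1 Introduction

A platform that learns from its users needs some of them to try actions that look inferior. Kremer et al. (2014) showed how a principal can arrange this by controlling what each agent learns about earlier outcomes. In practice agents also learn about those outcomes elsewhere, and the principal does not know what they have heard.

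Chakarov, Cohen and Srebro (2026), henceforth CCS, model this with private **external information**. Their agents are *Pareto-optimal* (PO): they may take any action that is undominated given what they know. Their central result, Theorem 3, exhibits one instance in which incentive-compatible (IC) advice has linear regret and a general policy has sublinear PO regret. They ask which information structures permit exploration, and what happens under stochastic rewards.

We address both questions, mainly for information about the history. The answer depends on whether an agent can tell that her information is worthless. If she can, a divergent sum of the probabilities of being uninformed is enough. If she cannot, the principal may lose a logarithmic factor, and this loss can make exploration impossible.

### 1.1 Our Contributions

- **A characterization with optimal regret.** Theorem 1 treats $k$ actions, finitely many mutually absolutely continuous priors, and arbitrary signals of the history that are blank with probability $q_t$. When $\sum_t q_t=\infty$, sublinear PO regret is possible if and only if each prior satisfies an explicit condition. The theorem contains Theorems 3 and 4 of CCS and the PO statements of their Theorems 2, 5 and 6.
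- **A sharp threshold for noisy information.** Theorem 2 does not require any agent to be uninformed. It assumes only that the signal distributions of any two histories overlap. One consequence is that making agents *less* informed can turn sublinear regret into linear regret.
- **Reward signals and stochastic rewards.** Proposition 1 lets informed agents know rewards that the principal has never seen. Theorem 3 gives PO regret $O(\log^2T/q)$ for Bernoulli rewards.

**Table 1.** Comparison for explorable priors with a trap (Section 3.2). The $\Theta$ bounds are capped at $T$.

| Result | Instance | External information | PO regret |
|---|---|---|---|
| CCS, Theorem 3 | one prior, two actions | history or nothing, $q=1/2$ | $o(T)$ |
| Theorem 1 | several priors, ties allowed | blank with probability $q$ | worst case $\Theta(1/q)$ |
| Theorem 2 | any tie-free prior | overlap $q$ | worst case $\Theta(\ln(e/q)/q)$ |
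| Theorem 3 | stochastic rewards | blank with probability $q$ | $O(\log^2T/q)$ |

### 1.2 Related Work

Our policies hide exploration among exploiting recommendations, as in Kremer et al. (2014) and Mansour et al. (2020). Our condition on priors is a version of the pairwise non-dominance condition of Sellke and Slivkins (2021), with equality allowed. To handle equality we develop an idea from Theorem 2 of CCS: the mere possibility that a predecessor explored can break a tie.

Bahar et al. (2016, 2019) let agents observe specified predecessors. Immorlica et al. (2019) study private preferences, and Immorlica et al. (2020) let the principal choose which subhistories are seen. Ramalingam et al. (2026) derive prior-agnostic incentives from regret guarantees when agents are uncertain about their arrival time. Here, by contrast, the signals about the history are private and may have any form.

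A single round is a persuasion problem with a privately informed receiver. There the sender's value need not be monotone in the receiver's information (Kolotilin, 2018), and ignorance of the receiver's utility can cost a logarithmic factor (Babichenko et al., 2021). Our logarithm comes from the equal-revenue distribution of monopoly pricing; see, for example, Roesler and Szentes (2017). Theorem 3 uses successive elimination (Even-Dar et al., 2006) and the known failure of greedy play (Slivkins, 2019, Chapter 11).

## 2 The Two-Action Separation

We first recall the instance that we generalize.

**Example 1 (CCS).** The rewards are $R_1\sim\mathcal U[0,1]$ and $R_2\sim\mathrm{Bern}(0.4)$. A private fair coin decides whether each agent sees the whole history or nothing.

IC advice must be acceptable under every external signal, including the whole history. It therefore never tries action 2 when $R_1>0.4$. A general policy can keep addressing the agents who saw nothing and accept being ignored by the others.

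That argument relies on a known order of exploration and on agents who know that they are uninformed. Ties and multiple priors remove the first ingredient. Noise removes the second.

## 3 Model

We use the protocol of CCS. There are $k\ge2$ actions and a finite collection $\Theta$ of product priors on $[0,1]^k$. The vector $R$ is drawn once from some $\theta\in\Theta$. Except in Section 6, every play of $a$ pays $R_a$. The history $h_t$ lists the actions and rewards before round $t$, and an action is *explored* if it appears there.

In round $t$ the principal's policy $\pi_{\mathbf p}$ draws a message $\sigma_t$ as a function of $h_t$. It *discloses* if $\sigma_t=h_t$. Agent $t$ knows $t$ and $\pi_{\mathbf p}$ and receives a private signal $f_t$. She plays $a_t=\pi^t(o)$, where $o=(\sigma_t,f_t)$ is her observation.

**Information Structures.** Unless stated otherwise, $f_t$ is drawn from a commonly known kernel $K_t(\cdot\mid h_t)$ using fresh randomness. We use three properties of such structures.

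- A structure has *blank probabilities* $(q_t)$ if some signal $\bot$ satisfies $K_t(\bot\mid h)=q_t$ for all $h$. The other signals are unrestricted.
- It is *all-or-nothing* if, in addition, $f_t=h_t$ whenever $f_t\ne\bot$.
- It has *overlaps* $(q_t)$ if $\|K_t(\cdot\mid h)-K_t(\cdot\mid h')\|_{TV}\le1-q_t$ for all $h,h'$. This is a bound on the Dobrushin coefficient of $K_t$.

Blank probabilities $(q_t)$ imply overlaps $(q_t)$.

### 3.1 Reasonable Behaviors

A *world* for round $t$ is a tuple $w=(\theta,\pi^1,\dots,\pi^{t-1})$ consisting of a prior and PO policies for the earlier agents. Write $a\succeq b$ at $o$ if $\mathbb E_w[R_a-R_b\mid o]\ge0$ in every world in which $o$ can occur. Action $a$ *dominates* $b$ if $a\succeq b$ but not $b\succeq a$. A policy $\pi^t$ is *PO* if it plays only undominated actions. This is Definition 3 of CCS, and Appendix A fixes its meaning for continuous observations.

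The PO regret is
$$\operatorname{Reg}^{\rm PO}_T(\pi_{\mathbf p})=\sup\ \mathbb E\sum_{t=1}^T\big(\max_aR_a-R_{a_t}\big),$$
where the supremum is over $\theta\in\Theta$ and all sequences of PO policies.

For a single prior, an *IC advice policy* sends an action that maximizes the agent's conditional expected reward under every signal, given that earlier agents obeyed. Its regret is measured under obedience. Strong IC (SIC) also requires the maximizer to be unique, so our IC lower bounds apply to SIC.

### 3.2 Conditions on Priors

Fix a prior $\theta$. Let $\mu_a^\theta$, $m_a$ and $M_a$ be the mean, essential infimum and essential supremum of $R_a$, and let $m^*=\max_am_a$. The *contenders* are $\mathcal A=\{a:M_a>m^*\}$. Each contender is nonconstant, and is the unique best action with positive probability.

**Definition 1.** The prior $\theta$ is *explorable* if $\mathbb P_\theta(R_b\le\mu_a^\theta)>0$ for all $a\in\mathcal A$ and $b\ne a$.

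**Definition 2.** A *trap* is a pair $(a,b)$ with $\mu_b^\theta>\mu_a^\theta$ and
$$\mathbb P_\theta\big(R_b>\mu_a^\theta,\ R_a>\max_{c\ne a}R_c\big)>0.$$

**Definition 3.** The prior $\theta$ is *tie-free* if its means are distinct and $\mathbb P_\theta(R_a=R_b)=\mathbb P_\theta(R_a=\mu_b^\theta)=0$ for all $a\neq b$.

Example 1 is explorable, is tie-free, and has a trap. A tie-free prior without a trap is trivial. Under disclosure, agents try actions in decreasing order of mean and stop within $k$ rounds. They can miss the best action only through a trap, so the regret is at most $k$.

## 4 Agents Who Are Sometimes Uninformed

Our first result replaces Example 1 by a general class of instances. Full proofs for this section are in Appendix B.

**Theorem 1.** *There are constants $C,c>0$, depending only on $\Theta$, such that the following hold.*

*(1) If some $\theta\in\Theta$ is not explorable, then under every information structure every policy has PO regret at least $cT$.*

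*(2) Suppose the priors are explorable and mutually absolutely continuous. For every sequence $(q_t)$ there is one policy that, under every structure with these blank probabilities and for every $T$, satisfies*
$$\operatorname{Reg}^{\rm PO}_T\le C\sum_{t=1}^T\exp\Big(-c\sum_{\tau<t}q_\tau\Big).$$

*(3) Suppose some $\theta\in\Theta$ has a trap and the structure is all-or-nothing. Then every policy satisfies*
$$\operatorname{Reg}^{\rm PO}_T\ge c\sum_{t=1}^T\prod_{\tau=2}^t(1-q_\tau).$$
*If moreover $|\Theta|=1$ and all $q_t<1$, every IC advice policy has regret at least $cT$.*

*Proof sketch.* For (2), a seeding phase makes agents explore each contender, with constant probability, when all other rewards are low. This works in every world. The principal then uses histories in which a contender is clearly best to hide requests to explore it. The frequency of these covering messages shrinks with the probability that the contender is still unexplored. For (1) and (3), we use PO agents who always do at least as well as a fixed rival action.

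Parts (1)–(3) combine as follows.

**Corollary 1.** *Let the priors be mutually absolutely continuous, let one of them have a trap, and let the structure be all-or-nothing with all $q_t<1$. Sublinear PO regret is achievable if and only if every prior is explorable and $\sum_tq_t=\infty$. For explorable priors and $q_t\equiv q>0$, the optimal PO regret is $\Theta(\min\{T,1/q\})$.*

**Remark 1.** Absolute continuity cannot be dropped from (2). Take the point masses at $(1,0,\frac12)$ and $(0,1,\frac12)$, both of which are explorable. As long as everyone plays action 3, observations have the same law under both priors. Hence action 3 stays undominated, and regret is linear.

For a tie-free prior, the informed agents may even know more than the principal.

**Proposition 1.** *Let $\Theta$ consist of one explorable, tie-free prior. Theorem 1(2) remains true for kernels $K_t(\cdot\mid R,h_t)$ that depend on the entire reward vector, provided $K_t(\bot\mid R,h_t)=q_t$.*

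## 5 Agents with Noisy Information

We now drop the blank signal. For example, each agent may hear a report that is sometimes fabricated, without knowing when. We read $q/\ln(e/q)$ as $0$ at $q=0$. The full proof is in Appendix C.

**Theorem 2.** *In (1) and (2), let $\Theta$ consist of one explorable, tie-free prior. The constants $C,c>0$ depend only on this prior.*

*(1) For every structure with overlaps $(q_t)$, there is a policy that for every $T$ satisfies*
$$\operatorname{Reg}^{\rm PO}_T\le C\sum_{t=1}^T\exp\Big(-c\sum_{\tau<t}\frac{q_\tau}{\ln(e/q_\tau)}\Big).$$

*(2) If the prior has a trap, then for every $q\in(0,1]$ there is a structure with overlaps $q_t\equiv q$ under which every policy has PO regret at least $c\min\{T,\ln(e/q)/q\}$.*

*(3) If $\sum_tq_t/\ln(e/q_t)<\infty$, there are $\mu\in(0,\frac14]$ and a structure with overlaps $(q_t)$ under which every policy has linear PO regret on the instance $R_1\sim\mathcal U[0,1]$, $R_2\sim\mathrm{Bern}(\mu)$.*

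*The structures in (2) and (3) are garblings of the all-or-nothing structure with the same $(q_t)$.*

*Proof sketch.* Each signal has a likelihood ratio between histories where an action is clearly best and histories where it is unexplored. If the principal requests exploration at a rate proportional to $\lambda$, agents with ratio at least $\lambda$ comply. Choosing $\lambda$ is therefore a pricing problem, in which the overlap is the mean valuation. Its worst-case revenue has order $q/\ln(e/q)$. A generic perturbation of the messages removes all ties, so that the price can be computed from a single distribution of histories.

**Corollary 2.** *A sequence $(q_t)$ guarantees sublinear PO regret for every explorable, tie-free prior and every structure with these overlaps if and only if $\sum_tq_t/\ln(e/q_t)=\infty$.*

**Example 2.** Take $q_t=1/((t+1)\ln(t+1))$ and the prior from Theorem 2(3). If agents see the entire history with probability $1-q_t$, Theorem 1 gives sublinear regret. After a suitable garbling of that same information, every policy has linear regret.

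## 6 Stochastic Rewards

In this section each play of $a$ returns an independent $\mathrm{Bern}(R_a)$ reward. Dominance and regret are defined through the means $R_a$, as before. The full proof is in Appendix D.

**Theorem 3.** *Suppose every marginal of every $\theta\in\Theta$ has a density on $[0,1]$ with values in $[1/L,L]$. Suppose the structure has blank probabilities $q_t\equiv q>0$.*

*(1) For every $T\ge2$, some policy has PO regret at most $C\ln^2T/q$, where $C$ depends only on $k$ and $L$.*

*(2) If $|\Theta|=1$, $q<1$ and the structure is all-or-nothing, then every IC advice policy has linear regret.*

*Proof sketch.* Blank agents sample the actions that survive an elimination rule. Each request to explore also names the actions that the requested one beats, which keeps the other agents away from poor actions. The covering messages are scaled to the expected cost of exploration, which is $O(\ln T/(qt))$ in round $t$.

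For comparison, $\ln^2T$ is also the order of the optimal Bayesian regret for smooth priors without incentives (Lai, 1987).

## 7 Discussion and Future Work

In the settings of Theorems 1 and 2, private information leaves the class of explorable priors unchanged as long as the relevant series diverges. For constant $q$, its worst-case cost is $1/q$ when agents recognize their ignorance and $\ln(e/q)/q$ when they need not.

Three questions remain. Theorem 2 uses a single tie-free prior and signals of the history, and we do not characterize noisy information beyond this case. We have not optimized the dependence of the constants on the priors. We also do not claim that the dependence on $q$ in Theorem 3 is optimal.

## A Common Tools

**Continuous Observations.** Let $\mathbb P_0$ be the law of the round-$t$ observation when the prior is uniform on $\Theta$ and earlier agents play uniformly at random. In each world $w$, the observation has a density $d_w$ with respect to $\mathbb P_0$. We put $a\succeq b$ where the essential infimum over $w$ of $d_w(o)\,\mathbb E_w[R_a-R_b\mid o]$ is nonnegative. Outside a null set this is a preorder, and for discrete observations it is the relation of Section 3.1. Policies are measurable, and statements about observations hold up to null sets.

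Let $x_a^\theta(h)$ be the observed reward of $a$ if $a$ is explored in $h$, and $\mu_a^\theta$ otherwise. We drop $\theta$ when the prior is fixed.

**Lemma 1.** *Fix a principal policy, and let signals depend only on the history.*

*(a) In a world with prior $\theta$, given $(h_t,\sigma_t,f_t)$, the unexplored rewards have their prior law. In particular, $\mathbb E_w[R_a\mid h_t,\sigma_t,f_t]=x_a^\theta(h_t)$.*

*(b) For each action $b$ there is a sequence of PO policies with $\pi^t(o)\succeq b$ for all $t$ and $o$.*

*(c) Suppose the messages in some set are sent only at histories with $x_a^\theta\ge x_b^\theta$ for all $\theta$. Then $a\succeq b$ after these messages, whatever the signal. If all these inequalities are strict, a PO agent almost surely does not play $b$ after them.*

*Proof.* (a) The transcript is generated from independent randomness and the rewards revealed so far, and $\theta$ is a product.

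(b) Choose a maximal element of the finite preorder that lies above $b$.

(c) Average (a) over histories in each world. In the strict case, the true world supplies the strict inequality. ∎

**Schedules.** Assume the priors are mutually absolutely continuous, so that $m_a$, $M_a$ and $\mathcal A$ do not depend on $\theta$. A *schedule* is specified by an ordering of $\mathcal A$, a start time $t_0$, rates $s_t\in[0,1]$ and constants $\beta,\gamma\in(0,1)$.

Set $u_{a,t_0}=1$. Call $a$ *ready* at time $t\ge t_0$ if $u_{c,t}\le\gamma$ for every contender $c$ that precedes $a$. Set
$$u_{a,t+1}=\begin{cases}(1-\beta s_t)\,u_{a,t}&\text{if $a$ is ready at $t$,}\\ u_{a,t}&\text{otherwise.}\end{cases}$$
These numbers are deterministic and positive.

**Lemma 2.** *Suppose that for all $t\ge t_0$:*

*(i) $\mathbb P_w(a\text{ is unexplored in }h_t)\le u_{a,t}$ for every world $w$ and every $a\in\mathcal A$;*

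*(ii) when all contenders are explored, the principal discloses with probability at least $1-\sum_au_{a,t}$.*

*Then the expected regret in round $t\ge t_0$ is at most $2k(e/\gamma)^k\exp(-\beta\sum_{\tau=t_0}^{t-1}s_\tau)$.*

*Proof.* Take $b^*$ with $m_{b^*}=m^*$. It is either a contender or constant, and every non-contender pays at most $R_{b^*}$. So a history in which all contenders are explored identifies an action $a^*$ that is optimal in every world. When that history is disclosed, $a^*\succeq b$ for all $b$. A PO agent then plays some $b\succeq a^*$ and has zero expected regret. Hence the expected regret in round $t$ is at most $2\sum_au_{a,t}$.

Let $Z_t=\beta\sum_{\tau=t_0}^{t-1}s_\tau$, whose increments are at most 1. A ready contender stays ready, and its value falls to at most $\gamma$ before $Z$ grows by more than $\ln(1/\gamma)+1$. By induction along the ordering, each contender is ready except during an initial period in which $Z$ grows by at most $k\ln(e/\gamma)$. Thus $u_{a,t}\le(e/\gamma)^ke^{-Z_t}$. ∎

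If $\mathcal A$ is empty, disclosure has zero regret by the same argument. We assume $\mathcal A\ne\emptyset$ in the upper bounds.

**Covering Histories.** Suppose also that the priors are explorable. For $a\in\mathcal A$ define
$$\ell_a=\min_\theta\mu_a^\theta,\qquad y_a=\max\{\mu_c^\theta:\theta\in\Theta,\ M_c\le M_a\}.$$
Then $\ell_a\le y_a<M_a$, because a nonconstant $c$ has $\mu_c^\theta<M_c$ and a constant $c$ has $\mu_c^\theta\le m^*$. Put $\delta=\frac12\min_{a\in\mathcal A}(M_a-y_a)$ and
$$A_a=\{R_a\ge y_a+\delta,\ R_b\le\ell_a\text{ for all }b\ne a\},\qquad p=\min_{\theta\in\Theta,\,a\in\mathcal A}\mathbb P_\theta(A_a).$$
Explorability of the prior attaining $\ell_a$, absolute continuity and independence give $p>0$.

Let $G_a$ be the set of histories in which $a$ is explored and $x_a^\theta\ge x_b^\theta+\delta$ for all $\theta$ and all $b\ne a$. Order the contenders by decreasing $M_a$. Then
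$$\text{on }A_a,\quad h_t\in G_a\ \text{ once $a$ and all contenders preceding it are explored.}\tag{1}$$
Indeed, every other explored action pays at most $\ell_a\le y_a$. Every unexplored action $c$ has $M_c\le M_a$, and hence mean at most $y_a$.

## B Proofs from Section 4

### B.1 Proof of Theorem 1

**(1) Non-explorable priors.** Suppose that under $\theta$ we have $R_b>\mu_a$ almost surely, for a contender $a$ and some $b\ne a$. Use the policies of Lemma 1(b) for $b$, and let $\theta$ be the true prior.

If $a$ is almost surely unexplored before round $t$, then $\mathbb E[R_a\mid o]=\mu_a<\mathbb E[R_b\mid o]$, so agent $t$ does not play $a$. By induction $a$ is never played. Each round costs at least $\mathbb E(R_a-\max_{c\ne a}R_c)_+>0$.

**(2) Upper bound.** The policy has two phases.

*Seeding.* Give each contender $a$ in turn a block of rounds, namely the shortest next run of rounds whose $q_t$ sum to at least $4k$. In this block, let $E$ be the current set of explored actions other than $a$. Send the message $(a,E)$ if

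- every action in $E$ paid at most $\ell_a$, and
- $a$ is unexplored or paid more than $\ell_a$.

Otherwise disclose. By Lemma 1(c), after the message $(a,E)$ we have $a\succeq b$ for all $b\in E$.

Call a round of the block a *stall* if $a$ is unexplored, $(a,E)$ is sent, and the agent plays in $E$. We claim that, almost surely, a stall is not immediately followed by a stall of an agent with a blank signal.

Fix the true prior and behavior policies, consecutive rounds $t,t+1$ of the block, and a set $E$. We may assume that a stall with this $E$ has positive probability in round $t$, and that $q_{t+1}>0$. Modify $\pi^t$ so that it plays $a$ whenever the message is $(a,E)$ and $\pi^t$ plays some $b\in E$. The modified policy is PO: since $a\succeq b$, anything that dominates $a$ would dominate $b$. It therefore defines a world $\tilde w$ for round $t+1$.

In $\tilde w$, with positive probability agent $t$ explores $a$ after the message $(a,E)$ and finds $R_a>\ell_a$. This follows from Lemma 1(a) and $\ell_a<M_a$. The next message is then $(a,E)$ again, and $x_a>x_b$ for all $b\in E$. So at the observation $((a,E),\bot)$ in round $t+1$, action $a$ is strictly better than each $b\in E$ in $\tilde w$. It is weakly better in all worlds, so it dominates every action in $E$. A stall leaves the message unchanged, and the claim follows.

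Now suppose that $A_a$ holds and $a$ stays unexplored throughout its block. Then every round is either a stall or the first play of another action, and there are at most $k-1$ first plays. By the claim, a blank round is the first round of the block, is a first play, or immediately follows a first play. So the block has at most $2k-1$ blank rounds.

The number of blank rounds is independent of $R$. It is a sum of independent indicators with total mean at least $4k$, so by Chebyshev's inequality it is at least $2k$ with probability at least $\frac12$. Let $t_0$ be the first round after all the blocks. In every world,
$$\mathbb P_w(A_a\text{ holds and }a\text{ is explored in }h_{t_0})\ge p/2.\tag{2}$$

*Spreading.* Use the schedule with start $t_0$, rates $s_t=q_t$, $\gamma=p/(4k)$ and $\beta=\delta p/(8k)$. In round $t\ge t_0$, draw $a$ uniformly from $\mathcal A$. If $a$ is ready, send the message $a$

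- with probability $u_{a,t}$ when $h_t\in G_a$;
- with probability $\delta p/8$ when $a$ is unexplored.

In all other cases disclose. Condition (ii) of Lemma 2 holds. We prove (i) by induction on $t$; it is trivial at $t_0$.

If $a$ is not ready at $t$, its bound carries over to $t+1$. If it is ready, then (1), (2) and the induction hypothesis give
$$\mathbb P_w(h_t\in G_a)\ge p/2-k\gamma=p/4.$$
For every world and every $b\neq a$, it follows that
$$\mathbb E_w\big[(R_a-R_b)\mathbf 1\{\sigma_t=a\}\big]\ge\frac1{|\mathcal A|}\Big(u_{a,t}\frac{\delta p}{4}-\frac{\delta p}{8}u_{a,t}\Big)>0 .$$
The event $f_t=\bot$ is independent of $(R,h_t,\sigma_t)$, so a blank agent who receives $a$ plays it. From any history in which $a$ is unexplored, it is therefore explored with probability at least $\beta q_t$. This proves (i) at $t+1$.

The seeding rounds have total $q$-mass at most $k(4k+1)$, even if seeding never ends. Lemma 2 after seeding, and the trivial bound 1 during seeding, give the theorem with $c=\beta$. The policy uses only $\Theta$ and $(q_t)$.

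**(3) Lower bounds.** Let $(a,b)$ be a trap of $\theta$, and let $\theta$ be the true prior. Choose $\eta>0$ so that $\mu_b\ge\mu_a+\eta$ and the event
$$W=\{R_b\ge\mu_a+\eta,\ R_a\ge\max_{c\ne a}R_c+\eta\}$$
has probability $\rho>0$. On $W$ we have $x_b\ge x_a+\eta$ for as long as $a$ is unexplored.

Use the policies of Lemma 1(b) for $b$. On $W$, an agent who knows the history is never the first to play $a$. Agent 1 always knows the history, and blanks are independent of $R$. So round $t$ costs at least $\eta\rho\prod_{\tau=2}^t(1-q_\tau)$.

For a single prior and $q_t<1$, IC advice must be optimal under the signal $h_t$, so it maximizes $x(h_t)$. On $W$ it never selects $a$, and its regret is at least $\eta\rho T$. ∎

### B.2 Proof of Proposition 1

Explorability gives $\mu_a\ge m^*$ for contenders, while non-contenders have mean at most $m^*$. Hence any action with a larger mean than a contender is itself a contender. In this proof, order $\mathcal A$ by decreasing mean.

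Let $J_a$ be the event that $R_c<\mu_a$ for all $c$ preceding $a$. It has positive probability because the prior is explorable and tie-free. By independence,
$$\kappa=\min_{a\in\mathcal A,\ b\ne a}\mathbb E\big[(R_a-R_b)\mathbf 1_{J_a}\big]>0.$$
Let $J_{a,t}$ be the event that $J_a$ holds and all actions preceding $a$ are explored in $h_t$. The principal can observe this event.

Use the schedule with $t_0=1$, $s_t=q_t$, $\gamma=\kappa/(2k)$ and $\beta=\kappa/(8k)$. In each round, draw $a$ uniformly from $\mathcal A$. If $a$ is ready, send it with probability
$$\tfrac12u_{a,t}\mathbf 1_{J_{a,t}}+\tfrac\kappa8\mathbf 1\{a\text{ is unexplored}\}.$$
In all other cases disclose.

Assume (i) at time $t$, and let $a$ be ready. Then $\mathbb P_w(J_a\setminus J_{a,t})\le\kappa/2$, so for all $b\ne a$,
$$|\mathcal A|\,\mathbb E_w\big[(R_a-R_b)\mathbf 1\{\sigma_t=a\}\big]\ge\tfrac14\kappa u_{a,t}-\tfrac18\kappa u_{a,t}>0.$$
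Blank agents therefore comply, and (i) follows at $t+1$ as before. Condition (ii) is immediate. Neither this argument nor Lemma 2 uses Lemma 1, so signals may depend on $R$. ∎

## C Proof from Section 5

Let $s_t\in[0,1]$ solve $s_t\ln(e/s_t)=q_t$. The left side is increasing in $s_t$, and $s_t\le q_t\le2\sqrt{s_t}$. Consequently
$$\frac{q_t}{3\ln(e/q_t)}\le s_t\le\frac{q_t}{\ln(e/q_t)}.\tag{3}$$
We use the following standard pricing bound.

**Lemma 3.** *If $X\in[0,1]$ and $\mathbb EX\ge q_t$, then $\lambda\,\mathbb P(X\ge\lambda)\ge s_t$ for some $\lambda\in(0,1]$.*

*Proof.* Assume $q_t>0$. The function $\lambda\mathbb P(X\ge\lambda)$ is upper semicontinuous, so it attains a maximum $s>0$. Then
$$q_t\le\int_0^1\min\{1,s/\lambda\}\,d\lambda=s\ln(e/s),$$
and hence $s\ge s_t$. ∎

### Proof of Theorem 2

**(1) Upper bound.** Disclose in the first $k$ rounds. Then use the schedule with $t_0=k+1$, rates $s_t$, $\gamma=p/(4k)$ and $\beta=\delta p/(32k)$, with contenders ordered by decreasing $M_a$.

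We construct the policy round by round. Besides condition (i) of Lemma 2, we maintain the invariant that all worlds give $(R,h_t)$ the same law $\mathbb P$. Under this invariant, a PO agent maximizes $\mathbb E[R_a\mid o]$. The invariant passes to the next round whenever her maximizer is almost surely unique.

*The first $k$ rounds.* Because the prior is tie-free, the coordinates of $x(h_t)$ are almost surely distinct. Disclosure therefore gives a unique maximizer. On $A_a$, each agent plays a new action until $a$ is explored, so $a$ is explored within $k$ rounds. By (1) and (i), a contender that is ready at time $t$ satisfies $\mathbb P(h_t\in G_a)\ge p/4$.

*Choosing the rate.* Fix $t\ge t_0$ and a ready contender $a$. If $a$ is almost surely explored, (i) is automatic for $a$, and we set $\lambda_a=1$.

Otherwise, let $Q^+$ be the law of $f_t$ given $h_t\in G_a$, and let $Q^-$ be its law given that $a$ is unexplored. Both are mixtures of the laws $K_t(\cdot\mid h)$, so $\|Q^+-Q^-\|_{TV}\le1-q_t$. Put $X=\min\{1,dQ^+/dQ^-\}$, using the absolutely continuous part of $Q^+$. Then $\int X\,dQ^-\ge q_t$. By Lemma 3, choose $\lambda_a\in(0,1]$ with
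$$\lambda_a\,Q^-(X\ge\lambda_a)\ge s_t.$$

For $z\in[0,1/k]^k$ define
$$\varphi_a(h)=u_{a,t}\mathbf 1\{h\in G_a\}+\frac{\delta p\lambda_a}{16}\mathbf 1\{a\text{ is unexplored in }h\},\qquad\psi_z(h)=\frac{1+\langle z,x(h)\rangle}2 .$$
Note that $\psi_z\in[\frac12,1]$. The principal draws $a$ uniformly from $\mathcal A$. If $a$ is ready, it sends $a$ with probability $\varphi_a(h_t)\psi_z(h_t)$. In all other cases it discloses.

*Choosing $z$.* After message $a$ and signal $f$, actions $b\ne c$ tie only if
$$D(f,z):=\mathbb E\big[(x_b-x_c)\,\varphi_a\,\psi_z\mid f_t=f\big]=0 .$$
This function is affine in $z$, and
$$(\partial_{z_b}-\partial_{z_c})D=\tfrac12\,\mathbb E\big[(x_b-x_c)^2\varphi_a\mid f_t=f\big].$$
The right side is positive for almost every $f$ with $\mathbb E[\varphi_a\mid f_t=f]>0$, and only such signals accompany the message $a$. For each such $f$, the tying vectors $z$ form a Lebesgue-null set. By Fubini's theorem, some $z$ gives ties probability zero for all $a,b,c$ simultaneously. Fix this $z$. The invariant then holds at $t+1$.

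*Compliance.* Let $b\ne a$, and let $F\subseteq\{X\ge\lambda_a\}$ be the set of those signals at which the agent answers the message $a$ with $b$. Then $Q^+(F)\ge\lambda_aQ^-(F)$. Since $b$ is her best response,
$$\begin{aligned}0&\ge|\mathcal A|\,\mathbb E\big[(R_a-R_b)\mathbf 1\{\sigma_t=a,\ f_t\in F\}\big]\\&\ge\frac{u_{a,t}}2\cdot\frac{\delta p}4\,Q^+(F)-\frac{\delta p\lambda_a}{16}\,u_{a,t}\,Q^-(F)\ \ge\ \frac{\delta p\lambda_au_{a,t}}{16}\,Q^-(F).\end{aligned}$$
Hence $Q^-(F)=0$. Given that $a$ is unexplored, it is therefore played with probability at least
$$\frac1k\cdot\frac{\delta p\lambda_a}{32}\,Q^-(X\ge\lambda_a)\ge\beta s_t .$$
This proves (i) at $t+1$. Condition (ii) holds by construction, so Lemma 2 and (3) give the bound.

**(2) Lower bound for constant overlap.** We define the structure for a general sequence $(q_t)$. Take actions $a,b$ and $\eta>0$ with $\mu_b\ge\mu_a+\eta$, and let
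$$\mathcal B=\{h:\ a\text{ is unexplored and }x_b(h)\ge\mu_a+\eta\}.$$

- If $h_t\in\mathcal B$, the signal is uniform on $(0,1]$.
- Otherwise it has density $\min\{1,s_t/f\}$ on $(0,1]$, and equals $0$ with the remaining probability.

The common part of these two laws has mass $s_t\ln(e/s_t)=q_t$, so the overlaps are $(q_t)$. To obtain the signal by garbling the all-or-nothing signal, sample from the normalized common part on $\bot$, and from the appropriate normalized remainder on $h_t$.

Fix any principal policy, and use the PO policies of Lemma 1(b) for $b$. Let $\nu$ be the law of $\sigma_t$, and put
$$\alpha(\sigma)=\mathbb P(h_t\in\mathcal B\mid\sigma_t=\sigma),\qquad\zeta(\sigma)=\mathbb E[(x_a-x_b)_+\mid\sigma_t=\sigma].$$
On $\mathcal B$ we have $x_a-x_b\le-\eta$. So for $f\in(0,1]$, the signed measure $\mathbb E[R_a-R_b;\,d\sigma,df]$ has density at most $s_t\zeta(\sigma)/f-\eta\alpha(\sigma)$ with respect to $\nu(d\sigma)\,df$.

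When $\alpha(\sigma)>0$, the agent can therefore play $a$ only if $f\le s_t\zeta(\sigma)/(\eta\alpha(\sigma))$. On $\mathcal B$ the signal is uniform and independent of the message. Hence
$$\mathbb P(h_t\in\mathcal B,\ a_t=a)\le\frac{s_t}\eta\int\zeta\,d\nu\le\frac{s_t}{\eta}\,\mathbb E(R_a-R_b)_+,$$
where the last step is Jensen's inequality. When $R_b\ge\mu_a+\eta$, the first play of $a$ must occur at a history in $\mathcal B$. Thus
$$\mathbb P(R_b\ge\mu_a+\eta,\ a\text{ is played by round }t)\le\frac{\mathbb E(R_a-R_b)_+}{\eta}\sum_{\tau\le t}s_\tau.\tag{4}$$

Now let $s_t\equiv s$, and take $a,b,\eta,W,\rho$ from the proof of Theorem 1(3). By (4), round $t$ costs at least $\eta(\rho-ts/\eta)$. This is at least $\eta\rho/2$ for $t\le\eta\rho/(2s)$. Round 1 costs at least $\eta\rho$ in any case, since agent 1 does not play $a$. The regret is therefore at least $c\min\{T,1/s\}$, and (3) completes this part.

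**(3) Summable rates.** By (3), $S=\sum_ts_t$ is finite. Take $\mu=1/(4+16S)$ and the structure above with $a=2$, $b=1$ and $\eta=\frac12-\mu\ge\frac14$. This prior is explorable and tie-free.

Since $\mathbb E(R_2-R_1)_+=\mu/2$, the right side of (4) is at most $2\mu S\le\frac18$. So for every $t$, with probability at least $\frac18$ we have $R_1\in[\frac12,\frac34]$ and action 2 has not been played by round $t$. Given this event, $R_2=1$ with probability $\mu$, by Lemma 1(a). Every round thus costs at least $\mu/32$. ∎

## D Proof from Section 6

Here $x_a^\theta(h)$ denotes the posterior mean of $R_a$ given the samples of $a$ in $h$. The identity in Lemma 1(a), and Lemma 1(c), hold with the same proofs.

Draw each action's reward sequence in advance, and let $Y_{a,n}$ be the average of its first $n$ entries. After $n$ samples, the posterior density is within a factor $L^2$ of the Beta posterior of the uniform prior. That Beta law has mean $\tilde x=(nY_{a,n}+1)/(n+2)$ and variance at most $1/(4(n+3))$. Therefore
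$$\frac{x_a^\theta}{\tilde x},\ \frac{1-x_a^\theta}{1-\tilde x}\in[L^{-2},L^2],\qquad|x_a^\theta-Y_{a,n}|\le\frac{2L^2}{\sqrt n}\quad(n\ge1).\tag{5}$$
The ratio bounds also hold for $n=0$, with $\tilde x=\frac12$.

In this appendix put $N=\lceil8L^4\rceil$, $\delta=1/(4L^2)$ and $p=(4NL)^{-k}$. Call $a$ *bad* if $Y_{a,n}\le1/N$ for all $n$, and *good* if $Y_{a,n}\ge1-1/N$ for all $n$.

Given $R_a$, the averages form a reverse martingale, so $\mathbb P(\sup_nY_{a,n}>1/N\mid R_a)\le NR_a$. Restricting to $R_a\le1/(2N)$ shows that $a$ is bad with probability at least $1/(4NL)$. By symmetry, the same bound holds for being good. By (5):

- a bad action always has $x^\theta\le1-2\delta$, and has $x^\theta\le\delta$ after at least $N$ plays;
- a good action always has $x^\theta\ge2\delta$, and has $x^\theta\ge1-\delta$ after at least $N$ plays.

### Proof of Theorem 3

**(1) Upper bound.** Disclose in the first $kN$ rounds. Let $G_a$ be the set of histories with $x_a^\theta\ge x_b^\theta+\delta$ for all $\theta$ and all $b\ne a$.

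Suppose $a$ is good and all other actions are bad. By Lemma 1(c), each other action is played at most $N$ times in these rounds, so $a$ is played at least $N$ times. Hence, in every world,
$$\mathbb P_w(h_t\in G_a)\ge p\qquad\text{for all }t>kN.$$

*The policy.* Let $\varepsilon_t=C_0\sqrt{\ln T/(qt)}$, where $C_0=C_0(k,L)$ is large. Fix $\theta_0\in\Theta$ and define active sets by $S_0=[k]$ and
$$S_t=\Big\{a\in S_{t-1}:\ x_a^{\theta_0}(h_t)\ge\max_{b\in S_{t-1}}x_b^{\theta_0}(h_t)-4\varepsilon_t\Big\}.$$
Write $R^*=\max_aR_a$ and $\Delta_a=R^*-R_a$. Let $D_a(h)=\{b:x_a^\theta(h)>x_b^\theta(h)\text{ for all }\theta\}$, and set
$$\lambda=2^{-k}p\delta,\qquad v_t=\max\Big\{\frac1T,\ \sup_w\max_a\mathbb E_w\big[\Delta_a\mathbf 1\{a\in S_t\}\big]\Big\}.$$
The number $v_t\le1$ is determined by the policy before round $t$.

In round $t>kN$, draw $a$ uniformly from $[k]$ and toss a fair coin.

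- On heads, if $h_t\in G_a$, then with probability $v_t$ send $(a,D)$, where $D$ is a uniformly random subset of $[k]\setminus\{a\}$.
- On tails, if $a\in S_t$ and $|S_t|\ge2$, then with probability $\lambda$ send $(a,D_a(h_t))$.

In all other cases disclose.

*Responses.* By Lemma 1(c), no agent who receives $(a,D)$ plays in $D$. Since $R_a-R_b\ge-\Delta_a$, for every world and every $b\ne a$ we have
$$2k\,\mathbb E_w\big[(R_a-R_b)\mathbf 1\{\sigma_t=(a,D)\}\big]\ge2^{1-k}v_tp\delta-\lambda v_t>0.$$
So a blank agent who receives $(a,D)$ plays $a$.

*Accuracy.* Imagine that the $\lambda$-coin is tossed in every round. Consider the event that $a$ is drawn, tails comes up, the $\lambda$-coin succeeds and the signal is blank. It has probability $\lambda q/(2k)$, independently across rounds. It forces a play of $a$ whenever $a\in S_t$ and $|S_t|\ge2$.

If $\varepsilon_t<1$, then $t>C_0^2\ln T/q$. For large $C_0$, Chernoff's bound then shows that this event occurs in at least $\lambda qt/(8k)$ rounds strictly between $kN$ and $t$, except with probability $T^{-2}$. Hoeffding's inequality gives $|Y_{a,n}-R_a|\le\sqrt{\ln T/n}$, except with probability $2T^{-2}$.

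Take a union bound and use (5). For large $C_0$, outside an event of probability $3k/T$,
$$a\in S_{t-1},\ |S_{t-1}|\ge2\quad\Longrightarrow\quad|x_a^\theta(h_{t'})-R_a|\le\varepsilon_t\ \text{ for all }\theta\text{ and }t\le t'\le T.\tag{6}$$
This is trivial when $\varepsilon_t\ge1$.

*Regret.* Assume (6). The best action $a^*$ stays active, and every $a\in S_t$ has $\Delta_a\le6\varepsilon_t$. An action $b$ removed at time $\tau\le t$ has $\Delta_b>2\varepsilon_\tau$. Applying (6) at time $\tau$ gives
$$x_b^\theta(h_t)<R^*-\Delta_b/2<x_{a^*}^\theta(h_t)\qquad\text{for all }\theta.$$
So after a disclosure the agent plays an active action.

When a message $(a,D_a(h_t))$ is sent on tails, we have $x_a^\theta(h_t)\ge R^*-7\varepsilon_t$. Every $b$ with $\Delta_b>14\varepsilon_t$ has been removed, so it lies in $D_a(h_t)$ and is avoided. Thus the played action has gap at most $14\varepsilon_t$, unless a pair is sent on heads. The latter has probability at most $v_t$.

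For any $\varepsilon>0$, the probability that some two means are within $\varepsilon$ of each other is at most $k^2L\varepsilon$. Hence $v_t\le36k^2L\varepsilon_t^2+3k/T$, and round $t>kN$ costs at most
$$v_t+196k^2L\varepsilon_t^2+3k/T.$$
Summing over $t$ and adding $kN$ gives $O(\ln^2T/q)$.

**(2) Incentive compatibility.** As in Theorem 1(3), IC advice maximizes $x(h_t)$. The first action $b$ has the largest prior mean and is chosen independently of the rewards.

Suppose $b$ is good. Its first $N-1$ rewards are ones, and each of them strictly increases $x_b$. From the $N$th play on, $x_b\ge1-\delta$, while unplayed actions have mean at most $1-2\delta$. So $b$ is played forever.

This event has positive probability and does not depend on the other means, whose densities are at least $1/L$. Since $R_b<1$ almost surely, each round has expected regret bounded below by a positive constant. ∎
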